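\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Asymptotically Optimal Power and Time Splits for\\
Weighted Unequal Error Protection: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocks of equal rate and strictly decreasing importance are sent over a quasi-static Rayleigh fading channel, either by power-domain superposition (PDS) or by orthogonal resource allocation (ORA). Within each scheme, the best split of the resource in the limit of large blocklength solves a nonconcave maximization problem. Mahmood bounded the number of blocks that an optimal split transmits, and proved that certain algorithms return globally and locally optimal splits. We give one short proof of these results that covers both schemes and all values of the parameters. An exchange of two coordinates places every maximizer with a given number $\ell\ge2$ of transmitted blocks on a single curve. The budget spent along this curve is convex up to a known point and increasing beyond it. The argument also sharpens the ORA result: a set of candidate solutions that was known to be finite has at most one element, which can be found by bisection.
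\end{abstract}

\begin{IEEEkeywords}
Rayleigh fading, unequal error protection, superposition coding, time-sharing, S-shaped utility.
\end{IEEEkeywords}

\section{Introduction}

A transmitter that does not know the fading level cannot know how much of its message will get through. When some parts of the message matter more than others, it should protect them unequally, and it may do best to drop the least important parts. Mahmood \cite{mahmood} analyzed this tradeoff for two coding schemes, with a weighted sum of decoding probabilities as the figure of merit. The central results of \cite{mahmood} are Theorems 5--7 for PDS and their counterparts, Theorems 11--13, for ORA. For each scheme they provide
\begin{itemize}
\item an explicit bound on the asymptotically optimal number of transmitted blocks,
\item an algorithm that returns a global maximizer of the asymptotic objective,
\item a shorter algorithm that returns a strict local maximizer.
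\end{itemize}
We reprove all six theorems, with the same bounds and the same algorithms (Theorems \ref{thm:pds} and \ref{thm:ora} below). We also prove the structural facts on which they rest.

The setting is as follows. There are $K\ge2$ independent blocks of $nR$ bits each, where $R>0$, with weights $d_1>\cdots>d_K>0$. They share $n$ uses of a complex Gaussian channel with unit noise variance and average input power $P$. The power gain of the channel is exponential with mean $\sigma^2$. It stays fixed during the transmission and is known only to the receiver. Put
\begin{align*}
\theta=\frac{2^R-1}{P\sigma^2}>0.
\end{align*}

In PDS, block $i$ receives a fraction $\alpha_i$ of the power, and the blocks are decoded successively. Let
\begin{align}
\beta_i=\sum_{j>i}\alpha_j,\qquad x_i=\alpha_i-(2^R-1)\beta_i. \label{eq:change}
\end{align}
Once the earlier blocks are removed, block $i$ needs a gain above $\tau_i=\sigma^2\theta/x_i$, where $\tau_i=\infty$ if $x_i\le0$. The asymptotic objective is
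\begin{align}
J(\vec\alpha)=\sum_{i=1}^K d_i\exp\Big(-\max_{j\le i}\tau_j/\sigma^2\Big). \label{eq:J}
\end{align}
In ORA, block $i$ receives a fraction $x_i$ of the channel uses and needs a gain above $(2^{R/x_i}-1)/P$. Both schemes lead to the problem
\begin{align}
G^\star=\max_{\vec x\in\mathcal S}G(\vec x),\qquad
G(\vec x)=\sum_{i=1}^K d_i\,g(x_i),\qquad
\mathcal S=\Big\{\vec x\in[0,\infty)^K:\sum_{i=1}^K a_ix_i=1\Big\}, \label{eq:main}
\end{align}
where $g(0)=0$ and, for $x>0$,
\begin{align}
\text{PDS:}&\quad a_i=2^{R(i-1)},\quad g(x)=e^{-\theta/x}, \label{eq:pds}\\
\text{ORA:}&\quad a_i=1,\quad g(x)=\exp\big(-\kappa(e^{c/x}-1)\big),\quad
c=R\ln2,\quad\kappa=\frac{\theta}{2^R-1}. \label{eq:ora}
\end{align}
The six theorems are statements about \eqref{eq:main}, so optimality always means optimality within the given scheme. The finite blocklength bounds of \cite{mahmood}, and their convergence to these objectives, are neither used nor reproved here.

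The function $g$ is first convex and then concave. Allocation with such S-shaped returns is an old subject \cite{ginsberg,freeland}. Exchange arguments are standard there, as is the principle that at most one positive variable lies in the convex region. Approximation algorithms for general returns and exact algorithms for identical returns appear in \cite{agrali,srivastava,fravel}. For layered transmission over Rayleigh fading, Shaqfeh, Mesbah and Alnuweiri \cite{shaqfeh} treated a utility of the type \eqref{eq:J} through a change of variables and duality.

The closest work, and the only earlier proof of the six theorems that we know, is \cite{mahmood} itself. For PDS, it first orders the thresholds by perturbing $\vec\alpha$ and estimating a second derivative \cite[Appendices E--G]{mahmood}. It then analyzes the Karush--Kuhn--Tucker (KKT) system in two regimes of $\theta$, and counts roots by differentiating expressions in the Lambert function \cite[Section VI]{mahmood}. For ORA, the KKT analysis is repeated, and analytic continuation shows that the number of roots is finite \cite[Section VII]{mahmood}.

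Our proof is shorter for two reasons. First, we order the coordinates directly in \eqref{eq:main}, where one exchange suffices. The form of a maximizer and the bound on the number of blocks then follow without a division into regimes (Lemma \ref{lem:exchange}). Second, both root counts follow from one property that is visible by inspection: $x^2g''(x)/g'(x)$ is convex and decreasing (Lemma \ref{lem:convex}).

Several ingredients are taken from \cite{mahmood}. They are the variables \eqref{eq:change}, the use of the last positive coordinate as a parameter, the ORA form of the function $N$ below, and the test direction in Lemma \ref{lem:second}(i). For PDS, the convexity in Lemma \ref{lem:convex} amounts to a monotonicity property proved in \cite[Section VI]{mahmood} by another method. For ORA it appears to be new.

Section \ref{sec:prelim} fixes notation. Sections \ref{sec:pds} and \ref{sec:ora} state the results and describe the algorithms. Section \ref{sec:proof} contains the common proof. The appendix justifies the passage from \eqref{eq:J} to \eqref{eq:main}.

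\section{Preliminaries}\label{sec:prelim}

In both schemes $1=a_1\le\cdots\le a_K$, so $a_i/d_i$ is strictly increasing in $i$. The function $g$ is continuously differentiable on $[0,\infty)$ with $g'(0)=0$. On $(0,\infty)$ it is smooth with $g'>0$, and $g'(x)\to0$ as $x\to\infty$. A maximizer in \eqref{eq:main} exists by compactness. Since unused budget can be added to the first coordinate,
\begin{align}
G(\vec z)\le G^\star\quad\text{whenever }\vec z\in[0,\infty)^K\text{ and }\textstyle\sum_i a_iz_i\le1, \label{eq:slack}
\end{align}
and equality requires $\vec z\in\mathcal S$.

Put $h=\ln g'$ and $N(x)=x^2h'(x)$. Differentiation gives
\begin{align*}
\text{PDS:}&\quad g'(x)=\theta x^{-2}e^{-\theta/x}, & N(x)&=\theta-2x,\\
\text{ORA:}&\quad g'(x)=\kappa c\,x^{-2}e^{c/x}g(x), & N(x)&=c(\kappa e^{c/x}-1)-2x.
\end{align*}
In both cases,
\begin{align}
N'<0,\qquad N''\ge0,\qquad N(m)=0\ \text{ for exactly one } m>0. \label{eq:N}
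\end{align}
Thus $g''>0$ on $(0,m)$ and $g''<0$ on $(m,\infty)$. Let $V:(0,g'(m)]\to[m,\infty)$ be the inverse of the restriction of $g'$ to $[m,\infty)$. It is continuous and strictly decreasing, and it is smooth on $(0,g'(m))$.

\begin{definition}
A point $\vec x\in\mathcal S$ is \emph{ordered with $\ell$ layers} if $x_1>\cdots>x_\ell>0$ and $x_i=0$ for $i>\ell$. Such a point is \emph{stationary} if, for some $\lambda>0$,
\begin{align}
d_i\,g'(x_i)=\lambda a_i\qquad(1\le i\le\ell). \label{eq:stat}
\end{align}
\end{definition}

Being ordered is equivalent to the lists of optimality conditions in \cite[Corollary 2 and Theorem 10]{mahmood}. A stationary point satisfies the KKT conditions: the multiplier of the constraint $x_i\ge0$ is $0$ for $i\le\ell$ and $\lambda a_i$ for $i>\ell$. The point $\vec e_1=(1,0,\ldots,0)$ is ordered and stationary.

Define
\begin{align*}
\lambda_{\min}=d_1g'(1),\qquad
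\lambda_{\max}(\ell)=\frac{d_\ell\,g'(m)}{a_\ell},\qquad
H_\ell(\lambda)=\sum_{i=1}^{\ell}a_iV\Big(\frac{a_i\lambda}{d_i}\Big)
\quad\big(0<\lambda\le\lambda_{\max}(\ell)\big).
\end{align*}
Note that $\lambda_{\max}(\ell)$ decreases with $\ell$, and that $H_\ell$ is continuous and strictly decreasing. If $m<1$, let
\begin{align*}
\ell^\star&=\max\{1\le\ell\le K:\lambda_{\min}\le\lambda_{\max}(\ell)\},\\
\mathcal L&=\{1\le\ell\le\ell^\star:H_\ell(\lambda_{\min})\ge1\ge H_\ell(\lambda_{\max}(\ell))\}.
\end{align*}
If $m\ge1$, let $\ell^\star=1$ and $\mathcal L=\{1\}$. We always have $1\in\mathcal L$, because $H_1(\lambda_{\min})=1$ and $H_1(\lambda_{\max}(1))=m$ when $m<1$.

Finally, fix $2\le\ell\le K$. For $u>0$ and $i<\ell$, set
\begin{align*}
\lambda_\ell(u)=\frac{d_\ell\,g'(u)}{a_\ell},\qquad
\phi_i(u)=V\Big(\frac{a_i\lambda_\ell(u)}{d_i}\Big)=V\big(r_ig'(u)\big),\qquad
r_i=\frac{a_id_\ell}{a_\ell d_i}<1.
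\end{align*}
Each $\phi_i$ is smooth and exceeds $m$. We will work with the following curve and the budget that it spends:
\begin{align*}
\vec x^{\,\ell}(u)=\big(\phi_1(u),\ldots,\phi_{\ell-1}(u),u,0,\ldots,0\big),\qquad
B_\ell(u)=a_\ell u+\sum_{i<\ell}a_i\phi_i(u).
\end{align*}
The definition of $\phi_i$ and one differentiation give
\begin{align}
h(\phi_i(u))=h(u)+\ln r_i,\qquad h'(\phi_i(u))\,\phi_i'(u)=h'(u). \label{eq:phi}
\end{align}
For $2\le\ell\le\ell^\star$, let $u_\ell$ be the solution in $(0,m]$ of $\lambda_\ell(u)=\lambda_{\min}$, and let $I_\ell=[u_\ell,m]$.

\section{Main Results on the PDS Scheme}\label{sec:pds}

In this section $a_i$ and $g$ are given by \eqref{eq:pds}, so $m=\theta/2$. The first lemma connects \eqref{eq:main} with power splits. It is not needed for the theorems.

\begin{lemma}\label{lem:split}
Both $J(\vec\alpha)$ and $\widetilde J(\vec\alpha)=\sum_id_ie^{-\tau_i/\sigma^2}$ have maximum $G^\star$ over all power splits. The map \eqref{eq:change} is a bijection from the maximizers of either function onto the maximizers in \eqref{eq:main}.
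\end{lemma}
\textit{Proof:} See the appendix.

Write $W_0$ for the principal branch of the Lambert function, and put
\begin{align*}
\theta_0=-2W_0\Big(-\frac1e\sqrt{\frac{d_2}{2^Rd_1}}\Big).
\end{align*}

\begin{theorem}[Theorems 5--7 of \cite{mahmood}]\label{thm:pds}
Let $K\ge2$, $R>0$, $\theta>0$ and $d_1>\cdots>d_K>0$, and consider \eqref{eq:main} with the data \eqref{eq:pds}.
\begin{enumerate}
\item[(a)] Every maximizer is ordered, and its number of layers is at most
\begin{align*}
\ell_{\mathrm{PDS}}=
\begin{cases}
1,&\theta\ge2,\\[2pt]
\max\Big\{1\le i\le K:\dfrac{2^{iR}}{d_i}\le\dfrac{2^R}{d_1}\cdot\dfrac{4e^{-2}}{\theta^2e^{-\theta}}\Big\},&\theta<2.
\end{cases}
\end{align*}
If $\theta>\theta_0$, the only maximizer is $\vec e_1$.
\item[(b)] The global algorithm of Section \ref{sec:algpds} returns a maximizer.
\item[(c)] The local algorithm of Section \ref{sec:algpds} returns a strict local maximizer. This point is ordered, satisfies the KKT conditions, and has a number of layers that belongs to $\mathcal L$.
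\end{enumerate}
\end{theorem}

\begin{remark}
The convention $\mathcal L=\{1\}$ for $m\ge1$ is not spelled out in \cite{mahmood}, but the statement there needs it too. For $\theta>2$ the defining inequalities would give the empty set, whereas the algorithm returns $\vec e_1$.
\end{remark}

\subsection{Summary of the PDS Algorithms}\label{sec:algpds}

The \emph{global algorithm} returns $\vec e_1$ if $\theta>\theta_0$. Otherwise it performs two steps for each $\ell=2,\ldots,\ell_{\mathrm{PDS}}$.
\begin{itemize}
\item \emph{Step A.} If $\ell\in\mathcal L$, solve $H_\ell(\lambda)=1$ by bisection on $[\lambda_{\min},\lambda_{\max}(\ell)]$. Record the point with $x_i=V(a_i\lambda/d_i)$ for $i\le\ell$ and $x_i=0$ for $i>\ell$.
\item \emph{Step B.} This step runs if $H_\ell(\lambda_{\min})\ge1$. If $B_\ell'(u_\ell)<0$, find a zero of $B_\ell'$ in $I_\ell$ by bisection and cut $I_\ell$ there into two pieces. Otherwise keep $I_\ell$ as one piece. On each piece where $1$ lies weakly between the end values of $B_\ell$, solve $B_\ell(u)=1$ by bisection and record $\vec x^{\,\ell}(u)$.
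\end{itemize}
It returns a point with the largest value of $G$ among $\vec e_1$ and the recorded points. The \emph{local algorithm} is the same with Step B omitted.

These are Algorithms 2 and 3 of \cite{mahmood}, and the root search in Step B is Algorithm 1 there. To match the notation, observe that $g'(x)=\psi(\theta/x)/\theta$ with $\psi(y)=y^2e^{-y}$. Hence
\begin{align*}
V(y)=\frac{\theta}{-2W_0(-\sqrt{\theta y}/2)},
\end{align*}
and $H_\ell$ and $\mathcal L$ are the $H_\ell^-$ and $\mathcal L_p$ of \cite{mahmood}. Algorithm 1 uses the variable $s=\theta/u$ and the quantities
\begin{align*}
F_\ell(s)=B_\ell(\theta/s),\qquad M_\ell(s)=-B_\ell'(\theta/s),\qquad s_{\ell,\max}=\theta/u_\ell.
\end{align*}
The explicit formula for $M_\ell$ in \cite{mahmood} follows from \eqref{eq:phi} and $h'(\theta/s)=s(s-2)/\theta$.

\section{Main Results on the ORA Scheme}\label{sec:ora}

In this section $a_i$ and $g$ are given by \eqref{eq:ora}. Put
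\begin{align*}
\mathscr U(x)=\frac{2^{R/x}}{x^2}\,g(x)=\frac{g'(x)}{\kappa c},\qquad
M^*=\max_{0<x\le1}\mathscr U(x),\qquad
\theta_c=\frac{2^R-1}{2^R}\Big(\frac{2}{R\ln2}+1\Big).
\end{align*}

\begin{theorem}[Theorems 11--13 of \cite{mahmood}, with (b) sharpened]\label{thm:ora}
Let $K\ge2$, $R>0$, $\theta>0$ and $d_1>\cdots>d_K>0$, and consider \eqref{eq:main} with the data \eqref{eq:ora}.
\begin{enumerate}
\item[(a)] Every maximizer is ordered, and its number of layers is at most
\begin{align*}
\ell_{\mathrm{ORA}}=\max\big\{1\le i\le K:d_i\ge 2^Re^{-\theta}d_1/M^*\big\}.
\end{align*}
If $\theta\ge\theta_c$, the only maximizer is $\vec e_1$.
\item[(b)] The global algorithm of Section \ref{sec:algora} returns a maximizer. Each set $U_\ell$ that it searches has at most one element.
\item[(c)] The local algorithm of Section \ref{sec:algora} returns a strict local maximizer. This point is ordered, satisfies the KKT conditions, and has a number of layers that belongs to $\mathcal L$.
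\end{enumerate}
\end{theorem}

\subsection{Summary of the ORA Algorithms}\label{sec:algora}

The algorithms differ from those of Section \ref{sec:algpds} in three places. The initial test is $\theta\ge\theta_c$, and the loop ends at $\ell_{\mathrm{ORA}}$. Step B, which still runs if $H_\ell(\lambda_{\min})\ge1$, records $\vec x^{\,\ell}(u)$ for every $u$ in
\begin{align*}
U_\ell=\{u\in I_\ell:B_\ell(u)=1,\ B_\ell'(u)\ge0\}.
\end{align*}

These are Algorithms 4 and 5 of \cite{mahmood}. For $\theta<\theta_c$, our $m$, $\lambda_{\min}$, $\lambda_{\max}$, $H_\ell$, $\mathcal L$, $B_\ell$ and $u_\ell$ are called $v^*_{\mathrm{int}}$, $\lambda_{\mathrm{low}}$, $\lambda_{\mathrm{upp}}$, $S_\ell^+$, $\mathcal X_p$, $F_\ell$ and $t_{\ell,\mathrm{low}}$ there. The set $\Lambda_\ell^{\mathrm{ORA}}$, which is shown in \cite{mahmood} to be finite, is the image $\lambda_\ell(U_\ell)$.

\section{Proof of Theorems \ref{thm:pds} and \ref{thm:ora}}\label{sec:proof}

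The three lemmas of this section hold for both schemes.

\begin{lemma}\label{lem:exchange}
Every maximizer $\vec x$ in \eqref{eq:main} is ordered and stationary, with $\ell\le\ell^\star$ layers. If $\ell\ge2$, then $\vec x=\vec x^{\,\ell}(x_\ell)$ and $\lambda_{\min}<\lambda_\ell(x_\ell)\le\lambda_{\max}(\ell)$.
\end{lemma}

\begin{IEEEproof}
Suppose that $x_i<x_j$ for some $i<j$. Exchanging these two entries does not increase the budget, since $a_i\le a_j$. It raises $G$ by $(d_i-d_j)(g(x_j)-g(x_i))>0$, contrary to \eqref{eq:slack}. So $\vec x$ is nonincreasing, and its positive entries are $x_1,\ldots,x_\ell$ for some $\ell\ge1$.

Budget can be moved in either direction between two positive entries, so \eqref{eq:stat} holds. Hence $g'(x_i)=\lambda a_i/d_i$ is strictly increasing in $i\le\ell$. In particular, the positive entries are distinct, and $\vec x$ is ordered.

Now let $\ell\ge2$. For $i<\ell$ we have $x_\ell<x_i$ and $g'(x_\ell)>g'(x_i)$. As $g'$ increases on $(0,m]$, this forces $x_i>m$, and so $x_i=\phi_i(x_\ell)$. Since $m<x_1<1$,
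\begin{align*}
\lambda_{\min}=d_1g'(1)<d_1g'(x_1)=\lambda=\frac{d_\ell\,g'(x_\ell)}{a_\ell}\le\lambda_{\max}(\ell).
\end{align*}
This also shows that $\ell\le\ell^\star$.
\end{IEEEproof}

The next lemma is the main step. Its proof compares $(h')^2$ with the drop of $h$ from its peak, in the manner of the monotone form of l'H\^opital's rule \cite{avv}.

\begin{lemma}\label{lem:convex}
For $2\le\ell\le K$, we have $B_\ell''>0$ on $(0,m]$ and $B_\ell'>0$ on $[m,\infty)$.
\end{lemma}

\begin{IEEEproof}
Fix $i<\ell$, and write $\phi=\phi_i$ and $x=\phi(u)$. Then $x>m$, so $h'(x)<0$. If $u\ge m$, then \eqref{eq:phi} gives $\phi'(u)\ge0$, which proves the second claim. It remains to show that $\phi''(u)>0$ for $u\le m$.

Put $k=-h''$. Differentiating \eqref{eq:phi} once more gives
\begin{align}
|h'(x)|\,\phi''(u)=k(u)-k(x)\,\frac{h'(u)^2}{h'(x)^2}. \label{eq:second}
\end{align}
By \eqref{eq:N}, the function $z^3k(z)=2N(z)-zN'(z)$ is positive on $(0,m]$ and has derivative $N'(z)-zN''(z)<0$ on $(0,\infty)$. Thus $k(u)>0$, and we are done if $k(x)\le0$. If $k(x)>0$, then $z^3k(z)$ is positive and decreasing on $(0,x]$, and hence so is $k$. Using $\big((h')^2\big)'=-2kh'$ and $h'(m)=0$, we obtain
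\begin{align*}
h'(u)^2&=2\int_u^m k\,|h'|\le2k(u)\big(h(m)-h(u)\big),\\
h'(x)^2&=2\int_m^x k\,|h'|\ge2k(x)\big(h(m)-h(x)\big).
\end{align*}
Since $h(x)<h(u)$ by \eqref{eq:phi}, it follows that $h'(u)^2/k(u)<h'(x)^2/k(x)$. So the right side of \eqref{eq:second} is positive.
\end{IEEEproof}

\begin{lemma}\label{lem:second}
\begin{enumerate}
\item[(i)] If $\ell\ge2$ and $\vec x=\vec x^{\,\ell}(u)$ is a maximizer in \eqref{eq:main}, then $B_\ell'(u)\ge0$.
\item[(ii)] Let $\vec x$ be ordered and stationary with $\ell$ layers. If $\ell=1$ or $x_\ell\ge m$, then $\vec x$ is a strict local maximizer in \eqref{eq:main}.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Suppose that $B_\ell'(u)<0$. Then $u<m$ by Lemma \ref{lem:convex}, so $\eta=d_\ell g''(u)/a_\ell>0$. Let
\begin{align*}
w_i=\phi_i'(u)\quad(i<\ell),\qquad w_\ell=1-B_\ell'(u)/a_\ell>1,\qquad w_i=0\quad(i>\ell).
\end{align*}
Then $\sum_ia_iw_i=0$, so $\vec x+t\vec w\in\mathcal S$ for small $|t|$. Differentiating $d_ig'(\phi_i(u))=a_i\lambda_\ell(u)$ gives $d_ig''(x_i)w_i=a_i\eta$ for $i<\ell$. Therefore
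\begin{align*}
\frac{d^2}{dt^2}G(\vec x+t\vec w)\Big|_{t=0}
=\eta\Big(\sum_{i<\ell}a_iw_i+a_\ell w_\ell^2\Big)=\eta a_\ell\,(w_\ell^2-w_\ell)>0,
\end{align*}
which cannot happen at a maximum.

(ii) Let $\vec x+\vec w\in\mathcal S$ with $\vec w\ne\vec0$ small, and put $\rho=\max_{i\ne\ell}|w_i|$. Since $\sum_ia_iw_i=0$, we have $\rho>0$ and $w_\ell=O(\rho)$. Subtract $\lambda\sum_ia_iw_i=0$ from the increment of $G$ and expand, using \eqref{eq:stat} and $g'(0)=0$:
\begin{align*}
G(\vec x+\vec w)-G(\vec x)
=\sum_{i\le\ell}\Big(\tfrac12d_ig''(x_i)+o(1)\Big)w_i^2-\sum_{i>\ell}\big(\lambda a_i+o(1)\big)w_i.
\end{align*}
Here $w_i\ge0$ for $i>\ell$. If $\ell=1$, the right side is at most $O(\rho^2)-\delta\rho$ for a constant $\delta>0$. If $x_\ell\ge m$, then $g''(x_\ell)\le0$ and $g''(x_i)<0$ for $i<\ell$, so the right side is at most $o(\rho^2)-\delta\rho^2$ for a constant $\delta>0$. In both cases it is negative for small $\rho$.
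\end{IEEEproof}

We now prove the three parts of both theorems.

\textbf{Part (a).} By Lemma \ref{lem:exchange}, we only need to evaluate $\ell^\star$.

For PDS, $m\ge1$ means $\theta\ge2$. The inequality $\lambda_{\min}\le\lambda_{\max}(i)$ reads $2^{R(i-1)}d_1\psi(\theta)\le d_i\psi(2)$, so $\ell^\star=\ell_{\mathrm{PDS}}$. The function $\psi$ increases strictly on $(0,2)$, and $\theta_0$ is the point of that interval at which the inequality for $i=2$ is an equality. Hence $\theta>\theta_0$ implies $\ell^\star=1$.

For ORA, $m\ge1$ means $N(1)\ge0$, that is, $\theta\ge\theta_c$. In that case $M^*=\mathscr U(1)=2^Re^{-\theta}$, so $\ell_{\mathrm{ORA}}=1=\ell^\star$. If $m<1$, then $M^*=\mathscr U(m)$, and $\lambda_{\min}\le\lambda_{\max}(i)$ reads $2^Re^{-\theta}d_1\le M^*d_i$. Again $\ell^\star=\ell_{\mathrm{ORA}}$.

\textbf{Part (b).} If the initial test holds, part (a) applies. Otherwise $m<1$. Let $2\le\ell\le\ell^\star$. Step B always runs, because $H_\ell(\lambda_{\min})\ge H_1(\lambda_{\min})=1$. By Lemma \ref{lem:convex}, $B_\ell'$ is strictly increasing on $I_\ell$ and positive at $m$. For PDS, this means that $B_\ell$ is strictly monotone on each piece in Step B, so that step finds every root of $B_\ell=1$ in $I_\ell$. For ORA, it means that $\{u\in I_\ell:B_\ell'(u)\ge0\}$ is an interval on which $B_\ell$ is strictly increasing, so $|U_\ell|\le1$.

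All recorded points lie in $\mathcal S$. It therefore suffices to show that every maximizer $\vec x\ne\vec e_1$ is recorded. By Lemma \ref{lem:exchange}, $\vec x=\vec x^{\,\ell}(u)$ with $2\le\ell\le\ell^\star$, $B_\ell(u)=1$ and $\lambda=\lambda_\ell(u)\in[\lambda_{\min},\lambda_{\max}(\ell)]$.
\begin{itemize}
\item If $u\ge m$, then $x_i=V(a_i\lambda/d_i)$ for all $i\le\ell$, so $H_\ell(\lambda)=1$. Since $H_\ell$ is strictly decreasing, $\ell\in\mathcal L$ and Step A records $\vec x$.
\item If $u<m$, then $u\in I_\ell$, because $\lambda_\ell$ increases strictly on $(0,m]$. Also $B_\ell'(u)\ge0$ by Lemma \ref{lem:second}(i). So Step B records $\vec x$ in either scheme.
\end{itemize}

\textbf{Part (c).} The local algorithm returns $\vec e_1$ or a point recorded in Step A, so the number $\ell$ of positive entries is in $\mathcal L$. A point from Step A satisfies \eqref{eq:stat} by construction. It has $x_1>\cdots>x_\ell\ge m$, because $V$ is strictly decreasing. The output is thus ordered and stationary, and Lemma \ref{lem:second}(ii) applies. This proves Theorems \ref{thm:pds} and \ref{thm:ora}.

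\medskip
The same lemmas allow Steps A and B to be merged.

\begin{corollary}
In either scheme, let $2\le\ell\le\ell^\star$ and let $\hat u$ minimize $B_\ell$ on $I_\ell$. If $B_\ell(\hat u)>1$, no maximizer in \eqref{eq:main} has $\ell$ layers. Otherwise $B_\ell=1$ has exactly one root $u$ in $[\hat u,1]$, and $\vec x^{\,\ell}(u)$ is the only possible maximizer with $\ell$ layers.
\end{corollary}

\begin{IEEEproof}
By Lemma \ref{lem:convex}, $B_\ell'<0$ on $[u_\ell,\hat u)$, and $B_\ell$ is strictly increasing on $[\hat u,\infty)$. Also $B_\ell(1)>a_\ell\ge1$. By Lemmas \ref{lem:exchange} and \ref{lem:second}(i), a maximizer with $\ell$ layers equals $\vec x^{\,\ell}(u)$ for a root $u\ge\hat u$.
\end{IEEEproof}

Thus, given $u_\ell$ and a routine for $V$, each $\ell$ requires at most one bisection for $\hat u$ and one for $u$. For ORA, $U_\ell=\{u\}$ if this root exists and is at most $m$, and $U_\ell$ is empty otherwise.

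\appendix[Proof of Lemma \ref{lem:split}]

Put $b=2^R$. For a power split $\vec\alpha$ we have $1=\beta_0\ge\beta_1\ge\cdots\ge\beta_K=0$, and \eqref{eq:change} becomes $x_i=\beta_{i-1}-b\beta_i$. Let $i_1<\cdots<i_q$ be the indices with $x_i>0$, and let $i_0=0$. The index $i_q$ is that of the last block with positive power, so $\beta_{i_q}=0$ and $x_i=0$ for $i>i_q$. Move the positive entries to the front by setting $\vec z=(x_{i_1},\ldots,x_{i_q},0,\ldots,0)$. Since $\beta_{i_j-1}\le\beta_{i_{j-1}}$,
\begin{align*}
\sum_{j=1}^q a_jz_j\le\sum_{j=1}^q b^{j-1}\big(\beta_{i_{j-1}}-b\beta_{i_j}\big)=1.
\end{align*}
By \eqref{eq:slack} and $d_{i_j}\le d_j$,
\begin{align*}
J(\vec\alpha)\le\widetilde J(\vec\alpha)=\sum_{j=1}^q d_{i_j}g(z_j)\le G(\vec z)\le G^\star.
\end{align*}
If $J(\vec\alpha)$ or $\widetilde J(\vec\alpha)$ equals $G^\star$, then $i_j=j$ for all $j$. Hence $\vec x=\vec z$, and this point is a maximizer in \eqref{eq:main}.

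Conversely, let $\vec x$ be a maximizer in \eqref{eq:main}. The recursion $\beta_K=0$, $\beta_{i-1}=x_i+b\beta_i$ determines the only $\vec\alpha$ that satisfies \eqref{eq:change}. This is a power split, because $\alpha_i=\beta_{i-1}-\beta_i\ge0$ and $\beta_0=\sum_ia_ix_i=1$. By Lemma \ref{lem:exchange}, $\vec x$ is ordered. Hence $\tau_1\le\cdots\le\tau_K$, and $J(\vec\alpha)=\widetilde J(\vec\alpha)=G(\vec x)=G^\star$.

\end{document}
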